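# HOW MANY UNLABELLED SAMPLES DOES LAPLACIAN REGULARIZATION NEED? A CUBIC THRESHOLD ON RADIUS GRAPHS OF A NORMALIZED GAUSSIAN MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet [1] showed that Laplacian regularization with a smooth kernel gains nothing from unlabelled data when the sample size is proportional to the dimension $p$. We determine how long this failure lasts on unweighted radius graphs. The data are a symmetric isotropic two-class Gaussian mixture normalized to the sphere, with order $p$ labelled samples and $p^{\kappa}$ unlabelled ones. The radius is any deterministic choice giving a mean degree between one and half the sample size.

For $\kappa<3$, no such radius and no decision threshold beats supervised learning. For $\kappa>3$, a suitable radius does. The best accuracy is then constant between the critical exponents $\kappa=t^2-t+1=3,7,13,21,\ldots$, and we compute it exactly. Passing a critical exponent is worth one power iteration of the covariance matrix. Nearest neighbor graphs attain the same accuracies.

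**Index Terms**— semi-supervised learning, large dimensional statistics, random geometric graphs, sample complexity.

## 1. INTRODUCTION

Laplacian regularization [4] classifies unlabelled data by extending the known labels harmonically over a similarity graph. For Gaussian mixtures with $n\asymp p$ and a fixed smooth kernel, its accuracy does not depend on the number of unlabelled samples [1, 2]. Centering the similarities repairs this defect [1, 3], and the Bayes risk in the same regime is known [5].

The work [1] attributes the defect to distance concentration. Its MNIST experiments, which include nearest neighbor graphs, nevertheless show the uncorrected method improving with unlabelled data. Its authors conjecture that this happens because distances do not concentrate there. Two questions follow. Does concentration rule out learning from unlabelled data? If not, how many samples does the uncorrected method need?

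We answer both for radius graphs on a normalized symmetric Gaussian mixture with order $p$ labels. Distances concentrate at every polynomial sample size, yet the method starts to beat supervised learning at $p^{3+o(1)}$ unlabelled samples. Its next improvements occur at $p^{7+o(1)}$, at $p^{13+o(1)}$, and so on. The lower bounds allow any deterministic degree in $[1,n/2]$, and a decision threshold chosen with knowledge of the true classes.

To our knowledge, no sharp sample threshold for this method was known beyond the proportional regime. Its degeneracy with abundant unlabelled data has been studied in fixed dimension [6, 7, 8], and its large data limit for Gaussian measures in infinite dimension in [9]. Threshold graphs of large dimensional Gaussian mixtures are analysed in [10, 11], for unsupervised recovery. The idea that graph smoothing favors principal directions appears in [12].

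Our proofs borrow three tools. We write the scores as the response to zero-sum sources at the labels, as in Poisson learning [8]. We use the trace method and spherical harmonics, which are standard for geometric graphs; much sharper spectral bounds than ours appear in [10, 11, 13]. We also use Janson's cumulant method [14].

Section 2 presents the model and the known results. Section 3 states the theorems and explains the exponents. Section 4 contains the proofs.

## 2. BACKGROUND

### 2.1. Laplacian regularization on neighborhood graphs

**Assumption 1.** *The pairs $(\tilde x_i,y_i)$, $1\le i\le n$, are i.i.d., with $y_i$ uniform on $\{-1,1\}$ and $\tilde x_i\sim\mathcal N(y_i\mu,I_p)$ given $y_i$. Here $\|\mu\|^2=\lambda>0$ is fixed. The data are $x_i=\sqrt p\,\tilde x_i/\|\tilde x_i\|$. The labelled and unlabelled index sets $\mathcal L,\mathcal U$ are deterministic, and as $p\to\infty$ their sizes satisfy*
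$$n_{[l]}/p\to c_{[l]}\in(0,\infty),\qquad n_{[u]}=p^{\kappa+o(1)},\quad \kappa\ge1 .$$

Put $z(x,x')=x^{\mathsf T}x'/\sqrt p$ and $z_{ij}=z(x_i,x_j)$. Then $\|x_i-x_j\|^2/p=2-2z_{ij}/\sqrt p$, which tends to $2$ uniformly over $i\ne j$ for every $\kappa$.

Fix a deterministic $k=k_p\in[1,n/2]$. Let $q=k/n$ and define $\tau\geq 0$ by $1-\Phi(\tau)=q$, where $\Phi$ is the standard normal distribution function. We consider two weight matrices $W$, both with zero diagonal.

- The **radius graph** has $w_{ij}=1\{z_{ij}\ge\tau\}$. This is the construction of [1] with an indicator kernel. Its mean degree is $(1+o(1))k$.
- The **KNN graph**, for integer $k$, has $w_{ij}=1$ if either point is among the $k$ nearest neighbors of the other, and $w_{ij}=0$ otherwise.

Let $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}(d_i)$. The scores solve
$$\min_{f\in\mathbb R^n} f^{\mathsf T}(D-W)f\quad\text{s.t.}\quad f_{[l]}=y_{[l]},\tag{1}$$
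with $f=0$ on components containing no label. With $\operatorname{sgn}(0)=-1$, define
$$\mathcal A(\theta)=\frac1{n_{[u]}}\sum_{i\in\mathcal U}1\{y_i=\operatorname{sgn}(f_i-\theta)\},\qquad \mathcal A^*=\max_\theta\mathcal A(\theta).$$
An upper bound on $\mathcal A^*$ applies to every rule for choosing the threshold.

### 2.2. Performance in the proportional regime

For integers $t\ge1$, set
$$r_t=\frac1\lambda+\frac1{c_{[l]}\lambda^2(1+\lambda)^{2(t-1)}},\qquad \mathcal P_t=\Phi\Big(\frac1{\sqrt{r_t}}\Big).\tag{2}$$
The number $r_1$ is the quantity $r_{\rm lap}$ of [1], with the constants given in [3]. Thus $\mathcal P_1$ is the accuracy of Laplacian regularization with a smooth kernel when $n\asymp p$. It is also the optimal supervised accuracy when the direction of $\mu$ is uniformly random [5].

The sequence $\mathcal P_t$ increases strictly to $\Phi(\sqrt\lambda)$, the accuracy of an oracle knowing $\mu$. By [1, Theorem 2], suitably tuned centered regularization on a dense graph exceeds any fixed $\mathcal P_t$ with only $O(p)$ unlabelled samples.

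## 3. MAIN RESULTS

### 3.1. Sample complexity

**Theorem 1.** *Under Assumption 1, let $T$ be the largest integer with $T^2-T+1\le\kappa$.*

*(a) For the radius graph with any deterministic sequence $k\in[1,n/2]$,*
$$\mathcal A^*\le\mathcal P_T+o_P(1).$$

*(b) Suppose $T\ge2$ and $\kappa>T^2-T+1$. Let $k=p^{\beta+o(1)}$, with $\beta$ in the nonempty interval*
$$1+\frac{\kappa-1}{T}<\beta<\frac{\kappa-1}{T-1}.$$
*Then, on both the radius graph and the KNN graph, thresholding at the median unlabelled score has accuracy $\mathcal P_T+o_P(1)$.*

On radius graphs, the supervised accuracy therefore cannot be exceeded for $\kappa<3$, and is exceeded for every $\kappa>3$. No polynomial sample size reaches the oracle. For $\lambda=1$ and $c_{[l]}=1/2$, formula (2) gives the following values.

| $\kappa$ | $[1,3)$ | $(3,7)$ | $(7,13)$ | $(13,21)$ | oracle |
|---|---|---|---|---|---|
| best accuracy | at most $0.718$ | $0.793$ | $0.827$ | $0.838$ | $0.841$ |

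### 3.2. Performance at a given degree

**Theorem 2.** *Under Assumption 1, let $k=p^{\beta+o(1)}\in[1,n/2]$. If $\beta<1/2$, then $\mathcal A^*\to1/2$ in probability on both graphs.*

*If $\beta\ge1/2$, put $t=\lfloor(\kappa-1)/\beta\rfloor+1$. The following statements hold for the radius graph. They also hold for the KNN graph when $(\kappa-1)/\beta$ is not an integer.*

*(i) $\mathcal A^*\le\mathcal P_t+o_P(1)$.*

*(ii) If $t(\beta-1)<\kappa-1$, then $\mathcal A^*\to1/2$ in probability.*

*(iii) If $(t-1)\beta<\kappa-1<t(\beta-1)$, then $\mathcal A^*$ and the accuracy of the median threshold both tend to $\mathcal P_t$ in probability.*

*Proof of Theorem 1.* Part (b) is (iii) with $t=T$. For (a), pass to a subsequence on which $\log k/\log p$ has a limit $\beta$. Either Theorem 2 gives the limit $1/2$, or
$$t(\beta-1)\ge\kappa-1\ge(t-1)\beta .$$
In the latter case $\beta\ge t$, so $\kappa-1\ge t(t-1)$ and $t\le T$. Now apply (i). ∎

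Theorem 2 also shows that accuracy can oscillate as data are added. With $k=p^4$, it tends to $\mathcal P_2$ for $\kappa\in(5,7)$, to $1/2$ for $\kappa\in(7,9)$, to $\mathcal P_3$ for $\kappa\in(9,10)$, and to $1/2$ again for $\kappa\in(10,13)$.

The exponents have the following informal explanation. An unlabelled point is joined to $\mathcal L$ by about
$$M_s=n_{[l]}k^s/n\tag{3}$$
paths of length $s$. Its score is governed by the first length $t$ at which such paths exist. The average label at their endpoints has a systematic part of order $p^{-t/2}x^{\mathsf T}\Sigma^{t-1}\hat\mu$, where
$$\Sigma=\mathbb E\,x_ix_i^{\mathsf T},\qquad \hat\mu=\frac1{n_{[l]}}\sum_{j\in\mathcal L}y_jx_j .$$
It also has noise of order $M_t^{-1/2}$. The graph must be sparse enough that $M_{t-1}\ll1$ and dense enough that $M_t\gg p^t$. Both are possible only if $n\gg p^{t^2-t+1}$.

## 4. PROOF OF THEOREM 2

### 4.1. Local estimates

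We write $a\lesssim b$ or $a=\tilde O(b)$ for $|a|\le p^{o(1)}b$. We write $X=\tilde O_P(b)$ if $X=O_P(p^\delta b)$ for every $\delta>0$. A quantity or probability is *negligible* if it is $O(p^{-A})$ for every $A$. Bounds $\lesssim$ on random variables hold outside negligible events. The variables whose moments we compute are polynomially bounded, so we omit negligible terms, also in conditional expectations.

Let $e_0=\mu/\|\mu\|$, $u(x)=e_0^{\mathsf T}x$, $u_i=u(x_i)$ and $\ell=(\log p)^{3/4}$. A set of points is *typical* if $|u|\le\ell$ at each point and $|z|\le\ell$ for each pair. The sample is typical outside a negligible event. Let $\varphi$ denote both the standard normal density and its measure. Then $\tau=O(\sqrt{\log p})$ and $\varphi(\tau)\asymp(1+\tau)q$.

Let $\pi$ be the law of $x_i$, and $\sigma$ the uniform law on the sphere of radius $\sqrt p$. If $\chi_p$ is the norm of a standard Gaussian vector in $\mathbb R^p$, then
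$$\frac{d\pi}{d\sigma}=e^{-\lambda/2}\,\mathbb E\cosh\big(\sqrt{\lambda/p}\;u\chi_p\big)\in\big[e^{-\lambda/2},e^{\sqrt\lambda|u|}\big].\tag{4}$$
The upper bound follows from Gaussian concentration of $\chi_p$. In particular $d\pi/d\sigma\lesssim1$ on $\{|u|\le\ell\}$.

**Lemma 1.** *Fix $m$ and a typical set $\{x_1,\dots,x_m\}$. Let $X$ have law $\pi$ or $\sigma$. Given $u(X)=u\in[-\ell,\ell]$, the density of $(z(x_a,X))_{a\le m}$ at $s\in[-\ell,\ell]^m$ is*
$$\prod_a\varphi(s_a)\Big[1+\frac1{\sqrt p}\Big(\sum_{a<b}s_as_bz_{ab}+u\sum_as_au_a\Big)+O(\ell^6/p)\Big].$$

*Proof.* Given $u$, the component of $X$ in $\mu^\perp$ is uniform on a sphere of radius $\sqrt{p-u^2}$. Its projection on $m$ dimensions has density proportional to $(1-\|v\|^2/(p-u^2))^{(p-3-m)/2}$. For $\|v\|=O(\ell)$, this is the standard Gaussian density times $1+O(\ell^4/p)$.

Up to that factor, the required density is therefore Gaussian. Its mean is $(uu_a/\sqrt p)_a$ and its covariance is $I_m+(1_{a\ne b}z_{ab}/\sqrt p)_{a,b}+O(\ell^2/p)$. Expanding to first order gives the claim. ∎

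The term in $u$ vanishes on averaging, since $u(X)$ is symmetric. Hence, for $|u(x)|\le\ell$ and any interval $I$,
$$\pi\{z(x,\cdot)\in I\}=\varphi(I)\big(1+\tilde O(1/p)\big).\tag{5}$$
Adding vertices one at a time, Lemma 1 also gives, for any graph $H$ of bounded size and any intervals $I_e$,
$$\mathbb P(z_e\in I_e\text{ for all edges }e\text{ of }H)=\big(1+\tilde O(p^{-1/2})\big)\prod_e\varphi(I_e).\tag{6}$$
This holds conditionally on typical values of the $u_i$, so the intervals may depend on them. It also holds when some vertices, no two adjacent in $H$, are frozen at typical positions.

Until Subsection 4.6, assume $\beta\ge1/2$. We compare $W$ with a graph whose edges depend only on their endpoints. For the radius graph put $\tau(x,x')=\tau$. For the KNN graph, define $\tau(x)$ by $\pi\{z(x,\cdot)\ge\tau(x)\}=q$ and put $\tau(x,x')=\min\{\tau(x),\tau(x')\}$. Let
$$a(x,x')=1\{z(x,x')\ge\tau(x,x')\},\qquad q(x)=\int a(x,x')\,\pi(dx').$$
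By symmetry, $\tau(x)$ and $q(x)$ depend only on $|u(x)|$. By (5), $\tau(x)-\tau\lesssim1/p$ and $q(x)/q-1\lesssim1/p$ when $|u(x)|\le\ell$. Also $q(x)\ge cq$ for all $x$, by (4) or by the definition of $\tau(x)$.

Chernoff's inequality places the $k$th largest similarity of $x_i$ within $k^{-1/2}\log p$ of $\tau(x_i)$. Applying it also to the degrees, we obtain, outside a negligible event and for all $i\neq j$,
$$|w_{ij}-a(x_i,x_j)|\le1\{|z_{ij}-\tau(x_i,x_j)|\le k^{-1/2}\log p\},\qquad \frac{d_i}{nq(x_i)}-1\lesssim k^{-1/2}.\tag{7}$$
Every edge of $W$ or of $a$ thus has $z\ge\tau-p^{-1/5}$. By (6), a bounded set of $e$ prescribed edges is present with probability $O(q^e)$.

**Lemma 2.** *There is $\delta_0>0$ such that $\|W-q1_n1_n^{\mathsf T}\|\le kp^{-\delta_0}$ with probability tending to one.*

*Proof.* For the radius graph, expand $\mathbb E\operatorname{tr}(W-q(1_n1_n^{\mathsf T}-I_n))^{2m}$ over closed walks. Simple cycles contribute $\tilde O(k^{2m}p^{-1/2})$, by (6) and inclusion–exclusion.

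Any other shape with $v$ vertices and $e$ edges contributes $O(n^vq^e)$. If $e\ge v$, this is $O(k^{2m-1})$. Otherwise the shape is a tree with $e\le m$, and it contributes $O(nk^m)$. For large fixed $m$ the total is $\tilde O(k^{2m}p^{-1/2})$, and Markov's inequality applies.

The KNN matrix differs from the radius matrix only on pairs with $z_{ij}-\tau\lesssim k^{-1/2}+1/p$. The difference has absolute row sums $\tilde O(\sqrt k+k/p)$, which bounds its norm. ∎

Consequently $D^{-1/2}WD^{-1/2}$ is within $O(p^{-\delta_0})$ of a rank one matrix. Its eigenvalue $1$ is simple, and all its other eigenvalues are $O(p^{-\delta_0})$.

### 4.2. The population random walk

The labelled Gaussian data matrix has norm $O(\sqrt p)$, and normalization rescales its columns by $1+\tilde O(p^{-1/2})$. So $\hat\mu$ is within $\tilde O(p^{-1/2})$ of $n_{[l]}^{-1}\sum_jy_j\tilde x_j\sim\mathcal N(\mu,I_p/n_{[l]})$. Let $e_1$ be the unit vector along the projection of $\hat\mu$ on $\mu^\perp$. It follows that
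$$\hat\mu=(\sqrt\lambda+o_P(1))e_0+(c_{[l]}^{-1/2}+o_P(1))e_1,\qquad \max_{v\le n}|e_1^{\mathsf T}x_v|\lesssim1.\tag{8}$$
For labelled $v$, the last bound follows by separating the term $j=v$ from the Gaussian sum.

For $i\in\mathcal U$, enlarge the probability space and write
$$x_i=u_ie_0+\sqrt{p-u_i^2}\;g_i/\|g_i\|,$$
where $g_i$ is standard Gaussian in $\mu^\perp$ and independent of $(u_i,y_i)$. Put
$$\omega_i=e_1^{\mathsf T}g_i,\qquad \zeta_{i,s}=\sqrt\lambda(1+\lambda)^{s-1}u_i+c_{[l]}^{-1/2}\omega_i .$$
The pairs $(y_i,\zeta_{i,s})$ are i.i.d. over $i\in\mathcal U$. Given $y_i$, the variable $\zeta_{i,s}/(\lambda(1+\lambda)^{s-1})$ converges in law to $\mathcal N(y_i,r_s)$. Its sign therefore has limiting accuracy $\mathcal P_s$.

Let $K(x,x')=a(x,x')/q(x)$, with iterates $K^s$ taken with respect to $\pi$. For $\xi\in\mathbb R^{\mathcal L}$, write $\langle\xi\rangle=\sum_jq(x_j)\xi_j/\sum_jq(x_j)$. Finally let $\rho=\varphi(\tau)/(q\sqrt p)=p^{-1/2+o(1)}$.

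**Lemma 3.** *For fixed $s\ge2$ and $i\in\mathcal U$,*
$$\frac1{n_{[l]}}\sum_{j\in\mathcal L}K^s(x_i,x_j)(y_j-\langle y\rangle)=\rho^s\big(\zeta_{i,s}+o_P(1)\big).$$

*Proof.* We identify kernels with integral operators and write $\|\cdot\|_2,\|\cdot\|_4$ for Schatten norms. Let $\Lambda(x,x')=x^{\mathsf T}x'$ and $B=1\{z\ge\tau\}/q$.

On $L^2(\sigma)$, spherical harmonics give $B=\rho_0+\rho_1\Lambda+R$, where $R$ acts on degrees at least two. Here $\rho_0=\mathbb E B$ and $\rho_1=\mathbb E[Bz]/\sqrt p$. Lemma 1 gives $\rho_0=1+\tilde O(1/p)$ and $\rho_1=\rho(1+\tilde O(1/p))$. For typical pairs it also gives
$$B^2(x,x')=1+\rho^2x^{\mathsf T}x'+\tilde O(1/p).$$
Since $R^2=B^2-\rho_0^2-\rho_1^2\Lambda$, we get $\|R\|_4^4=\|R^2\|_2^2\lesssim p^{-2}$. Each nonzero eigenvalue of $R$ has multiplicity at least $(p+2)(p-1)/2$. Therefore $\|R\|\lesssim1/p$.

Now work on $L^2(\pi)$. Let
$$S(x,x')=\frac{a(x,x')}{\sqrt{q(x)q(x')}},\qquad \psi(x)=\Big(\frac{q(x)}{\int q(x')\,\pi(dx')}\Big)^{1/2},$$
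so that $S\psi=\psi$ and $\|\psi\|=1$. We claim that
$$S-\psi\otimes\psi=\rho\Lambda+E,\qquad\|E\|\lesssim p^{-1},\quad\|E\|_4\lesssim p^{-1/2}.\tag{9}$$
Indeed, $E=R+(S-B)+(\rho_0-\psi\otimes\psi)+(\rho_1-\rho)\Lambda$. Restricting these kernels to $\{|u|\le\ell\}$ changes them negligibly in $\|\cdot\|_2$. The terms are then bounded as follows.

- The bounds on $R$ transfer from $\sigma$ to $\pi$ by (4).
- We have $|S-B|\lesssim q^{-1}1\{|z-\tau|\le\eta\}+B/p$ for some $\eta\lesssim1/p$. By (6), its absolute row integrals are $\tilde O(1/p)$, and its second iterate is $\tilde O(p^{-2})$ on typical pairs.
- The last two terms have $\|\cdot\|_2\lesssim1/p$, because $\|\Lambda\|_2=O(\sqrt p)$.

This proves (9). Put $E_s=(\rho\Lambda+E)^s-\rho^s\Lambda^s$. Since $\|\Lambda\|=O(1)$,
$$\|E_s\|\lesssim p^{-(s+1)/2},\qquad\|E_s\|_2\lesssim p^{-s/2}.$$
For the second bound, use $\|\rho\Lambda\|_2\lesssim1$ in products containing $\Lambda$, and $\|E^2\|_2\lesssim1/p$ in $E^s$.

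Now $K^s(x,x')=S^s(x,x')\psi(x')/\psi(x)$ and $\sum_j\psi(x_j)^2(y_j-\langle y\rangle)=0$. The sum in the lemma is therefore
$$\frac1{n_{[l]}\psi(x_i)}\sum_j(\rho^s\Lambda^s+E_s)(x_i,x_j)\,\psi(x_j)(y_j-\langle y\rangle).$$
For $\xi_j=y_j$ or $\xi_j=1$, independence over $j$ gives
$$\mathbb E\Big[\frac1{n_{[l]}}\sum_jE_s(x_i,x_j)\psi(x_j)\xi_j\Big]^2\lesssim\|E_s\|^2+\frac{\|E_s\|_2^2}{n_{[l]}}\lesssim p^{-s-1}.$$
So $E_s$ contributes $o_P(\rho^s)$.

For the main term, $\Lambda^s(x,x')=x^{\mathsf T}\Sigma^{s-1}x'$. The matrix $\Sigma$ has eigenvalue $1+\lambda+o(1)$ along $\mu$ and $1+o(1)$ on $\mu^\perp$. The vector $n_{[l]}^{-1}\sum_jx_j\psi(x_j)(y_j-\langle y\rangle)$ is independent of $x_i$. It is within $o_P(1)$ of $\hat\mu$, because $\psi(x_j)-1\lesssim1/p$ and $\langle y\rangle=o_P(1)$. Conclude by (8). ∎

### 4.3. Expansion over paths

In Subsections 4.3–4.5 we assume $t\ge2$. Then $\kappa\ge3/2$, so $n_{[u]}/n\to1$. With $\nu=t\beta-\kappa+1\in(0,\beta]$,
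$$M_s\lesssim1\quad(s<t),\qquad M_t=p^{\nu+o(1)}\lesssim k.\tag{10}$$

Fix a bounded number of unlabelled *test* indices, and call the other unlabelled indices *free*. Let $\mathcal G$ be generated by the labelled data, the test data, and the auxiliary variables introduced below. The free points are independent of $\mathcal G$.

For $\xi\in\mathbb R^{\mathcal L}$, let $f[\xi]$ solve (1) with labels $\xi$. Let $\bar f[\xi]$ be its degree-weighted mean over all vertices, and put
$$F_i[\xi]=\frac n{n_{[l]}}\big(f_i[\xi]-\bar f[\xi]\big).$$
This is linear in $\xi$. We omit the argument when $\xi=y_{[l]}$.

For a test index $i$, let $\Gamma_s(i)$ consist of the sequences $\gamma=(v_0=i,v_1,\dots,v_s)$ of distinct indices with free interior vertices and $v_s\in\mathcal L$. Define
$$a_\gamma=\prod_{r<s}qK(x_{v_r},x_{v_{r+1}}),\qquad Z_{i,s}[\xi]=\frac1{M_s}\sum_{\gamma\in\Gamma_s(i)}a_\gamma\,(\xi_{v_s}-\langle\xi\rangle).$$
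Each $a_\gamma$ is bounded. On a typical sample it is $1+o(1)$ times the indicator that $\gamma$ is present in the graph $a$.

**Lemma 4.** *Let $\xi$ be $\mathcal G$-measurable, with $\|\xi\|_\infty\le3$, and supported on a deterministic set $J$ of size $\varepsilon n_{[l]}\ge1$. For a constant $s_0\ge t$,*
$$F_i[\xi]=\sum_{s=1}^{s_0}Z_{i,s}[\xi]+\tilde O_P(\varepsilon k^{-1/2}+k^{-1}).\tag{11}$$
*For $2\le s\le s_0$, with the first bound holding outside a negligible event,*
$$\operatorname{Var}(Z_{i,s}[\xi]\mid\mathcal G)\le C\Big(\frac\varepsilon{M_s}+\frac{\varepsilon^2}k\Big),\qquad \mathbb E[Z_{i,s}\mid\mathcal G]=\rho^s(\zeta_{i,s}+o_P(1)).\tag{12}$$

*Proof.* Let $P=D^{-1}W$ and $b=(I_n-P)f[\xi]$. The vector $b$ is supported on $\mathcal L$, is bounded by the maximum principle, and satisfies $\sum_jd_jb_j=0$. Moreover
$$f[\xi]-\bar f[\xi]1_n=\sum_{s\ge0}P^sb .$$
On the event of Lemma 2, truncating at a large constant $s_0$ leaves an error at most $n^{-2}$.

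Since $M_1\lesssim1$, every vertex has $\tilde O(1)$ labelled neighbors. Thus $\|P^sb\|_\infty\le\|Pb\|_\infty\lesssim1/k$ for $s\ge1$. Evaluate the series on $\mathcal L$ and use $\sum_jd_jb_j=0$ to get
$$b_j=\xi_j-\bar\xi+\tilde O(1/k),\qquad\bar\xi=\frac{\sum_{j\in\mathcal L}d_j\xi_j}{\sum_{j\in\mathcal L}d_j}.$$

The expected number of walks of length $s$ from $i$ to $\mathcal L$ is $O(M_s)$. Counting spanning trees shows that walks with a repeated vertex contribute $O(M_s/k)$. Paths with a nonfree interior vertex contribute $O(M_sn_{[l]}/n)\lesssim M_s/k$. Hence
$$F_i[\xi]=\sum_{s=1}^{s_0}\frac1{M_s}\sum_{\gamma\in\Gamma_s(i)}\Big(\prod_{r<s}\frac{k\,w_{v_rv_{r+1}}}{d_{v_r}}\Big)(\xi_{v_s}-\bar\xi)+\tilde O_P(1/k).\tag{13}$$
By (7), $|\bar\xi-\langle\xi\rangle|\lesssim\varepsilon k^{-1/2}$ and $|\xi_j-\bar\xi|\le C(1_J(j)+\varepsilon)$. Replace $w$ by $a$, each $d_v$ by $nq(x_v)$, and $\bar\xi$ by $\langle\xi\rangle$. By (6) and (7), each replacement has expected absolute cost $\tilde O(\varepsilon k^{-1/2})$. This proves (11).

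Given $\mathcal G$, paths with disjoint interiors are independent. Suppose two paths share a free vertex, and their union has $v$ free vertices and $e$ edges. Then their covariance is $O(q^e)$, and $v\le2s-3$.

If the paths differ, then $e\ge v+2$: either they have different endpoints, or their union contains a cycle. For given endpoints, such pairs contribute $O(n^vq^{v+2})=O(k^{2s-1}/n^2)$. Identical paths contribute $O(k^s/n)$. The sums $\sum_j|\xi_j-\langle\xi\rangle|$ and $\sum_j(\xi_j-\langle\xi\rangle)^2$ are both $O(\varepsilon n_{[l]})$, which gives the variance bound.

Finally, $\mathbb E[Z_{i,s}\mid\mathcal G]$ is $1+o(1)$ times the sum in Lemma 3. ∎

*Proof of Theorem 2(iii).* The hypothesis reads $t<\nu<\beta$. It forces $t\geq2$, since $\beta\le\kappa$.

As $M_{t-1}\to0$, all $Z_{i,s}$ with $s<t$ vanish with probability tending to one. As $\nu>t$, both $M_t^{-1/2}$ and $k^{-1/2}$ are smaller than $\rho^t$ by a power of $p$. Lemma 4 gives
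$$\rho^{-t}F_i=\zeta_{i,t}+o_P(1).$$
By exchangeability and the law of large numbers, the empirical law of $(y_i,\rho^{-t}F_i)$ converges in probability to the limiting law of $(y_i,\zeta_{i,t})$. This is a symmetric Gaussian mixture. Its median is $0$, which is also its optimal threshold, with accuracy $\mathcal P_t$. ∎

### 4.4. Anti-concentration and resampling

When $\nu=\beta$, the error in (11) can be as large as the noise. To cover this case as well, we avoid computing a limit law. We show that scores are well separated, and that resampling the class of a point changes its score in a controlled way.

**Lemma 5.** *For distinct test indices $i,i'$ and every $\delta>0$,*
$$\mathbb P\big(|F_i-F_{i'}|\le p^{-\delta}M_t^{-1/2}\big)\to0.$$

*Proof.* We may assume $\delta<\min(\nu,1/2)$. Write $\Delta[\xi]=F_i[\xi]-F_{i'}[\xi]$ and $\eta=p^{-\delta}M_t^{-1/2}$. Fix $J\subset\mathcal L$ of size $\varepsilon n_{[l]}$, with $\varepsilon\sim p^{-\delta}$.

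Form $y^{(1)}$ and $y^{(2)}$ by independently redrawing the labels in $J$ from their conditional law given the data points. Choose a $\mathcal G$-measurable unit vector $(\alpha_1,\alpha_2)$ such that
$$\xi=\alpha_1(y_{[l]}-y^{(1)})+\alpha_2(y_{[l]}-y^{(2)})$$
satisfies $\langle\xi\rangle=0$. The three label vectors are i.i.d. given the points and the labels outside $J$. Jensen's inequality and linearity give
$$\mathbb P(|\Delta[y_{[l]}]|\le\eta)^3\le\mathbb P(|\Delta[\xi]|\le3\eta).\tag{14}$$
The Gram matrix of the two differences, divided by $|J|$, converges in probability to $v_0\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, where $v_0=\lim\mathbb E\operatorname{Var}(y_j\mid x_j)>0$. So $\|\xi\|^2\ge c|J|$ with probability tending to one.

Put $\varsigma=(\varepsilon/M_t)^{1/2}$, so that $\eta=o(\varsigma)$. By (10), the error in (11) is $o_P(\varsigma)$. Since $\langle\xi\rangle=0$, only paths ending in $J$ contribute to $Z_{i,s}[\xi]$. For $s<t$ there are none with probability tending to one, because $\varepsilon M_s\to0$. For $s>t$, the conditional variance in (12) is $o(\varsigma^2)$. Hence
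$$\Delta[\xi]=N/M_t+G+o_P(\varsigma),\qquad N=\sum_\gamma\pm\,\xi_{v_t}a_\gamma .$$
Here $G$ is $\mathcal G$-measurable, and the sum runs over paths of length $t$ from $i$ or $i'$ to $J$.

We bound the cumulants of $N$ given $\mathcal G$. A joint cumulant of summands vanishes unless the paths can be ordered so that each shares a free vertex with an earlier one. In that case it is $O(q^e)$, where $e$ counts the edges of their union. This follows from (6) and the moment–cumulant formula.

Sum $q^e$ by adding one path at a time, counting $i$ and $i'$ as old vertices. The first path contributes $O(\varepsilon M_t)$. A later path can meet the old vertices in $O(1)$ ways. It has an old interior vertex, so each of its new pieces is of one of two kinds.

- A segment of $h\le t-1$ new edges between old vertices costs $n^{h-1}q^h=M_h/n_{[l]}=o(1)$.
- A final segment of $h\le t-1$ edges, ending at a new vertex of $J$, costs $\varepsilon M_h=o(1)$.

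Every cumulant of fixed order is therefore $O(\varepsilon M_t)$, and the covariances between distinct paths total $o(\varepsilon M_t)$. The variances of the summands total
$$(2+o(1))\|\xi\|^2M_t/n_{[l]}\ge c\,\varepsilon M_t\to\infty .$$
So the standardized cumulants of order at least three tend to zero. Given $\mathcal G$, the variable $N/M_t$ is asymptotically normal with standard deviation of order $\varsigma$. The right side of (14) thus tends to zero. ∎

Now name the test indices $0,1,\dots,m$. For each $1\le i\le m$, multiply $(u_i,y_i)$ by an independent uniform sign, and replace the coordinate $\omega_i$ of $g_i$ by an independent standard normal. Primes denote the resulting sample. It has the same law and the same labelled data as the original.

**Lemma 6.** *There is $\delta_1>0$ such that, for $0\le i\le m$,*
$$F_i-F_i'=\rho^t(\zeta_{i,t}-\zeta'_{i,t})+o_P(\rho^t)+O_P(p^{-\delta_1}M_t^{-1/2}).$$

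*Proof.* Resampling preserves $|u_i|$, hence also $q(x_i)$ and $\tau(x_i,\cdot)$. Since $\|g_i\|/\|g_i'\|=1+\tilde O(1/p)$, (8) gives
$$z(x_i,x_v)-z(x_i',x_v)\lesssim p^{-1/2}$$
for every nontest index $v$. So $a_\gamma\ne a'_\gamma$ requires the first similarity of $\gamma$ to be within $\tilde O(p^{-1/2})$ of its threshold. By (6), this gains a factor $\tilde O(p^{-1/2})$ in each path count of Lemma 4.

For $s<t$, it follows that $Z_{i,s}=Z'_{i,s}$ with probability tending to one. For $s\ge t$,
$$\operatorname{Var}(Z_{i,s}-Z'_{i,s}\mid\mathcal G)\lesssim p^{-1/2}(M_s^{-1}+k^{-1})\lesssim p^{-1/2}/M_t .$$
Together with the conditional means in (12), this proves the claim for $\sum_sZ_{i,s}$ in place of $F_i$.

If $\nu<\beta$, the error in (11) is $\tilde O_P(p^{-(\beta-\nu)/2}M_t^{-1/2})$, and we are done. This covers the KNN graph under the hypothesis of the theorem.

For the radius graph $w=a$, and (13) gives
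$$F_i-\sum_sZ_{i,s}=\sum_s\frac1{M_s}\sum_{\gamma\in\Gamma_s(i)} a_\gamma\epsilon_\gamma+\tilde O_P(1/k),\tag{15}$$
where
$$\epsilon_\gamma=(y_{v_s}-\bar y)\prod_{r<s}\frac{nq(x_{v_r})}{d_{v_r}}-(y_{v_s}-\langle y\rangle)\lesssim k^{-1/2}.$$
Resampling changes each nontest degree by at most $m$, so it changes $\bar y$ by $O(1/k)$. A test vertex has $\tilde O(1)$ nonfree neighbors. Given $\mathcal G$, the change in its number of free neighbors is a sum of independent centered variables with total variance $\tilde O(kp^{-1/2})$. Since $\beta\ge1/2$,
$$\max_\gamma|\epsilon_\gamma-\epsilon'_\gamma|=\tilde O_P(p^{-1/4}k^{-1/2}).$$
Moreover $M_s^{-1}\sum_\gamma a_\gamma=O_P(1)$ and $M_s^{-1}\sum_\gamma|a_\gamma-a'_\gamma|=\tilde O_P(p^{-1/2})$. The right side of (15) therefore changes by $\tilde O_P(p^{-1/4}k^{-1/2})$, which suffices by (10). ∎

### 4.5. Upper bounds on the accuracy

The next lemma holds for every $k$.

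**Lemma 7.** *Let $\alpha\ge1/2$. Suppose that, for every $m$ and distinct unlabelled indices $0,\dots,m$,*
$$\limsup_p\ \mathbb P\big(y_i=\operatorname{sgn}(f_i-f_0)\text{ for }1\le i\le m\big)\le\alpha^m.\tag{16}$$
*Then $\mathcal A^*\le\alpha+o_P(1)$.*

*Proof.* By exchangeability, $\limsup\mathbb E\,\mathcal A(f_0)^m\le\alpha^m$ for every $m$. Hence, for each $\delta>0$, only an $o_P(1)$ fraction of the indices $j\in\mathcal U$ have $\mathcal A(f_j)>\alpha+\delta$.

Consider any $\theta$. If at least $\delta n_{[u]}$ unlabelled scores are at most $\theta$, take the $\lceil\delta n_{[u]}\rceil$ largest of them. Each, used as a threshold, has accuracy within $\delta$ of $\mathcal A(\theta)$. If there are fewer such scores, then $\mathcal A(\theta)\le1/2+\delta+o_P(1)$. Both bounds are uniform in $\theta$, so $\mathcal A^*\le\alpha+2\delta$ with probability tending to one. ∎

*Proof of Theorem 2(i) and (ii) for $t\ge2$.* Let $\mathcal F'$ be generated by the labelled data and by $(u_v',g_v')_{v\in\mathcal U}$. Given $\mathcal F'$, the triples $(y_i,u_i,\omega_i)$, $1\le i\le m$, are independent. The pair $(y_i,u_i)$ has its conditional law given $|u_i|$, and $\omega_i$ is an independent standard normal.

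In case (ii) we have $\nu<t$, so $\rho^t$ is smaller than $M_t^{-1/2}$ by a power of $p$. By Lemmas 5 and 6, $F_i-F_0$ and $F_i'-F_0'$ have the same sign with probability tending to one. The latter signs are independent of $y_1,\dots,y_m$. So (16) holds with $\alpha=1/2$. A constant classifier gives the matching lower bound.

For (i), Lemma 6 gives
$$F_i-F_0=\rho^t(C_i+\zeta_{i,t})+E'+E'',$$
where $C_i$ is $\mathcal F'$-measurable, $E'=o_P(\rho^t)$ and $E''=O_P(p^{-\delta_1}M_t^{-1/2})$. By Lemma 5, removing $E''$ changes the sign with probability $o(1)$. The same is then true of $E'$, because $C_i+\zeta_{i,t}$ has a uniformly bounded conditional density. Thus
$$\operatorname{sgn}(f_i-f_0)=\operatorname{sgn}(C_i+\zeta_{i,t})$$
with probability tending to one.

The function $u\mapsto\mathbb E[y_i\mid u_i=u]$ is odd and has the sign of $u$. Given $|u_i|$, the variable $\zeta_{i,t}$ is a Gaussian observation of the sign of $u_i$. So $\mathbb E[y_i\mid\zeta_{i,t},\mathcal F']$ has the sign of $\zeta_{i,t}$, and
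$$\mathbb P\big(y_i=\operatorname{sgn}(C_i+\zeta_{i,t})\mid\mathcal F'\big)\le\mathbb P\big(y_i=\operatorname{sgn}\zeta_{i,t}\ \big|\ |u_i|\big).$$
Multiply over $i$ and average over the independent variables $|u_i|$. This gives (16) with $\alpha=\mathcal P_t$. ∎

### 4.6. The sparsest and the densest graphs

**The case $\beta<1/2$.** Reverse the sign of $(u_1,y_1)$ for one unlabelled index $1$. Only the similarities $z_{1v}$ change, each by at most some $\eta\lesssim p^{-1/2}$. By (5), the radius graph changes with probability $\tilde O(k\eta)=o(1)$.

If the KNN graph changes, there is an ordered pair $(v,v')$ containing $1$ such that $z_{vv'}$ is within $2\eta$ of the $k$th largest of $\{z_{vj}:j\ne v,v'\}$. Outside a negligible event, this order statistic exceeds the upper Gaussian quantile of level $q\log^2p$. Condition on all points except $x_{v'}$ and apply (5). Each of the at most $2n$ pairs has probability $\tilde O(q\eta)$, so the total is again $o(1)$.

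We may therefore multiply $(u_i,y_i)$, $1\le i\le m$, by independent uniform signs without changing $f$, except with probability $o(1)$. The new scores are independent of $y_1,\dots,y_m$. Lemma 7 gives $\mathcal A^*\to1/2$.

**The case $\beta\ge1/2$ and $t=1$.** Here $M_1=n_{[l]}q\to\infty$. Pass to a subsequence on which $q\to q_0\in[0,1/2]$. For $\xi\in\{y_{[l]},1_{n_{[l]}}\}$ and $i\in\mathcal U$, set
$$Y_i[\xi]=M_1^{-1/2}\sum_{j\in\mathcal L}(w_{ij}-q)\xi_j .$$
For the radius graph, given a typical $x_i$, the summands are i.i.d. By Lemma 1, their variance is $q(1-q)(1+o(1))$ and their mean is
$$p^{-1/2}\varphi(\tau)\,u_i\,\mathbb E[\xi_ju_j]+\tilde O(q/p).$$
For two typical unlabelled points, corresponding summands have covariance $o(q)$. It follows that $\mathbb EY_i[\xi]^2=O(1)$. By the bivariate central limit theorem, the empirical law of $(y_i,Y_i[y_{[l]}])$ converges in probability to the law of
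$$\Big(y,\ b\lambda y+\sqrt{b^2\lambda+1-q_0}\;N\Big),\qquad b=\lim\varphi(\tau)\sqrt{c_{[l]}/q},\tag{17}$$
where $N$ is standard normal and independent of $y$.

For the KNN graph, the hypothesis of the theorem gives $\kappa>1$. The two graphs differ only in a band of similarities of width $\eta\lesssim k^{-1/2}+1/p$. The mean square change in $Y_i[\xi]$ is therefore $\tilde O(M_1\eta^2+\eta)=o(1)$, and the same conclusions hold.

Let $c=n^{-1}\sum_vf_v\in[-1,1]$ and $h=f-c1_n$. On $\mathcal U$ we have $Dh=(W-q1_n1_n^{\mathsf T})h$. Lemma 2 and (7) give
$$kM_1^{-1/2}h_{[u]}=Y[y_{[l]}]-c\,Y[1_{n_{[l]}}]+o_P(\sqrt{n_{[u]}})$$
in Euclidean norm. Since $1_n^{\mathsf T}h=0$, this yields
$$c=n_{[l]}^{-1}\sum_{j\in\mathcal L}y_j+O_P(M_1^{-1/2})=o_P(1).$$
The rescaled scores thus have the limit law (17), and
$$\mathcal A^*\to\Phi\Big(\frac{b\lambda}{\sqrt{b^2\lambda+1-q_0}}\Big).$$
By Cauchy–Schwarz, $\varphi(\tau)^2=\operatorname{Cov}(N,1\{N\ge\tau\})^2\le q(1-q)$. Hence $b^2\le c_{[l]}(1-q_0)$ and the limit is at most $\mathcal P_1$, which proves (i). In case (ii) we have $\beta<\kappa$, so $q\to0$ and $b=0$. This completes the proof of Theorem 2. ∎

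## 5. CONCLUDING REMARKS

Distance concentration does not by itself prevent Laplacian regularization from using unlabelled data. On radius graphs under Assumption 1, the method benefits from them when a typical point has no labelled neighbor but has enough longer paths to the labels. Reaching accuracy $\mathcal P_t$, $t\ge2$, has sample exponent exactly $t^2-t+1$. The centered method of [1] reaches it with exponent one.

Our lower bound concerns unweighted graphs on normalized data with a deterministic degree parameter. For KNN graphs with $\beta\ge1/2$, it excludes integer values of $(\kappa-1)/\beta$. We have not treated general weighted kernels, unnormalized distances, or the exact accuracy at the critical exponents.

## 6. REFERENCES

[1] X. Mai and R. Couillet, "Revisiting and improving semi-supervised learning: a large dimensional approach," in *ICASSP*, 2019.

[2] X. Mai and R. Couillet, "A random matrix analysis and improvement of semi-supervised learning for large dimensional data," *Journal of Machine Learning Research*, vol. 19, 2018.

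[3] X. Mai and R. Couillet, "Consistent semi-supervised graph regularization for high dimensional data," *Journal of Machine Learning Research*, vol. 22, 2021.

[4] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *ICML*, 2003.

[5] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," arXiv:1907.03792, 2019.

[6] B. Nadler, N. Srebro, and X. Zhou, "Statistical analysis of semi-supervised learning: the limit of infinite unlabelled data," in *NIPS*, 2009.

[7] J. Calder, D. Slepčev, and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

[8] J. Calder, B. Cook, M. Thorpe, and D. Slepčev, "Poisson learning: graph based semi-supervised learning at very low label rates," in *ICML*, 2020.

[9] Z. Zhong, Y. Korolev, and M. Thorpe, "Large data limits of Laplace learning for Gaussian measure data in infinite dimensions," arXiv:2601.14515, 2026.

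[10] S. Li and T. Schramm, "Spectral clustering in the Gaussian mixture block model," arXiv:2305.00979, 2023.

[11] M. Fernandez V and Y. Zhu, "Spectral concentration and recovery in sparse high-dimensional random geometric graphs," arXiv:2607.14304, 2026.

[12] N. Keriven, "Not too little, not too much: a theoretical analysis of graph (over)smoothing," in *NeurIPS*, 2022.

[13] S. Liu, S. Mohanty, T. Schramm, and E. Yang, "Local and global expansion in random geometric graphs," in *STOC*, 2023.

[14] S. Janson, "Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs," *Annals of Probability*, vol. 16, pp. 305–312, 1988.
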